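\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}

\title{The exact detection boundary for the adapted drift\\ of an It\^o semi-martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
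\maketitle

\begin{abstract}
We determine the exact asymptotic minimax power for detecting a drift that may depend on the past of the driving noise. The drift has Sobolev regularity $\beta>0$, its size is measured in $L^2$, and the noise level $\eps$ tends to zero. The classical theorem of Ingster and Ermakov is replaced by three regimes. For $\beta<1/2$ there is a sharp threshold of order $\eps^{2\beta/(2\beta+1)}$. For $\beta=1/2$ there is a sharp threshold of order $\eps^{1/2}(\log(1/\eps))^{-1/4}$. One test without tuning parameters attains all these thresholds. For $\beta>1/2$ the power has a Gaussian limit at the scale $\eps^{1-1/(4\beta)}$, and it is attained by a statistic built from the Butterworth filter of order $\beta$. All constants and least favourable drifts are explicit. We then consider high-frequency observations of a semi-martingale with an unknown, random, rank-deficient spot covariance matrix. We obtain the minimax rate for detecting a drift outside the range of this matrix, that is, an arbitrage, on a fixed time horizon.
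\end{abstract}

\noindent{\small\textbf{MSC2020 subject classifications:} 62G10, 62M07, 62C20, 60H10.\\
\textbf{Keywords:} adapted drift, signal detection, sharp minimax constant, all-pass filter, rank-deficient covariance, high-frequency observations}

\section{Introduction}
How large must the drift of an It\^o process be before it can be seen in a single path? For a deterministic drift the answer is known down to the constant. The drift of a semi-martingale, however, is only adapted. It can react to the noise that has already occurred, and it can use this freedom to hide. We determine exactly how well it can do so.

\medskip\noindent\textbf{Motivation and comparison to the literature.}
Our starting point is Steck \cite{St}, who adds an adapted H\"older drift to the rank test of Rei\ss\ and Winkelmann \cite{RW}; see \cite{JP} for an earlier rank test. She shows that the drift matters when the spot covariance matrix $\Sigma(t)$ is singular, and she removes its effect by re-centring. It matters because the observations contain very little noise in the kernel of $\Sigma(t)$. For the same reason, the drift in these directions can be tested on a fixed horizon, and for asset prices its presence is an arbitrage. This leads to the detection of an adapted drift in small noise. Other situations in which a drift is visible in high-frequency data are studied in \cite{COR,LRS}.

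For a deterministic signal of Sobolev regularity $\beta$ in white noise of level $\eps$, Ingster \cite{In} found the $L^2$ detection rate $\eps^{4\beta/(4\beta+1)}$. Ermakov \cite{Er} found the exact limit of the minimax power, which is Gaussian for every $\beta$. Spokoiny \cite{Sp} showed that not knowing $\beta$ costs an iterated logarithm. See \cite{IS,JN} for this theory and \cite{RTT} for an instance of Ingster's rate in high-frequency statistics. The work closest to our question is by Bull \cite{Bu}. He points out that the classical results do not apply when the signal depends on past noise, and he obtains rates for semi-martingale signals in the supremum norm that are optimal up to logarithms. Those rates agree with the ones for deterministic signals.

The possibility of hiding a drift is known qualitatively. It underlies L\'evy's non-canonical representations of Brownian motion (see \cite{Hi}), and it is the subject of \cite{RSW}. Campbell \cite{Ca} notes that returns can be serially uncorrelated although expected returns vary. We turn this mechanism into least favourable alternatives and prove that no other adapted drift, linear or not, is asymptotically harder to detect.

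\medskip\noindent\textbf{Model.}
In Section~\ref{s:test} we observe
\begin{equation}\label{model}
\dd X(t)=b(t)\dd t+\eps\dd W(t),\qquad t\in[0,1],\quad X(0)=0,
\end{equation}
where $W$ is a Brownian motion for a filtration $(\mathcal F_t)$ and $b$ is progressively measurable. In Section~\ref{s:hf} we observe a $d$-dimensional semi-martingale of rank $r<d$ at the times $i/n$. There the role of $\eps$ is played by the error $n^{-\beta_\Sigma}$ in estimating the range of $\Sigma(t)$, where $\beta_\Sigma$ is the H\"older regularity of that range.

\medskip\noindent\textbf{Testing problem and statistical insight.}
A quadratic estimator of $\int b^2$ with bandwidth $h$ has a bias of order $h^{2\beta}$ and a stochastic error of order $\eps^2h^{-1/2}$. Balancing the two gives Ingster's rate. For an adapted drift the product of drift and noise is no longer centred, and it adds a term of order $\eps h^{\beta-1/2}$.

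This term cannot be removed by a better statistic. The Ornstein--Uhlenbeck drift
\begin{equation}\label{ou}
b(t)=-2\kappa\eps\int_{-\infty}^te^{-\kappa(t-s)}\dd W(s)
\end{equation}
passes the noise through the filter $(z-\kappa)/(z+\kappa)$, which has modulus one on the imaginary axis. Hence $X/\eps$ is again a Brownian motion. For $\beta<1/2$ this drift is essentially least favourable. For $\beta>1/2$ it is too rough, and smoothing it leaves a trace in the spectrum of $X$, as in Bode's sensitivity integral \cite{Bo}. Making that trace as small as possible is a Wiener--Hopf problem of a type familiar from linear-quadratic control. Its solution is the Butterworth filter \cite{Bw}.

\medskip\noindent\textbf{Main contributions.}
Theorem~\ref{t:main} is the counterpart of Ermakov's theorem for adapted drifts, for every $\beta>0$. It gives the exact constants and tests that attain them. For $\beta\le1/2$ the Gaussian power curve is replaced by a sharp threshold. Adaptation to $\beta\in(0,1/2]$ and to the Sobolev radius is then free, even in the constant. The upper bounds rest on two pathwise inequalities, Lemma~\ref{l:square} and Proposition~\ref{p:power}, which control every form of dependence of the drift on the past.

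Theorem~\ref{t:hf} gives the minimax rate for detecting arbitrage under Steck's fourth-moment H\"older condition, with adapted volatility. For regularity $1/2$, which is that of semi-martingale coefficients, the rate is $n^{-1/4}$, while a deterministic mispricing can be detected at $n^{-1/3}$. In this discrete model we determine the rate but not the constant.

\medskip\noindent\textbf{Organisation of the paper.}
Section~\ref{s:test} states the detection boundary and then treats the level, the power and the lower bound. Section~\ref{s:hf} concerns rank-deficient semi-martingales. Appendices~\ref{a:A} and~\ref{a:B} prove the auxiliary results, and Appendix~\ref{a:C} records two standard inequalities.

\paragraph{Notation.}
Drifts are extended by zero outside $[0,1]$. This takes the place of the usual periodicity convention. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R)$, and
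\[
\hat f(\omega)=\int e^{-i\omega t}f(t)\dd t,\qquad |f|_\beta^2=\frac1{2\pi}\int|\omega|^{2\beta}|\hat f(\omega)|^2\dd\omega .
\]
Euclidean and Frobenius norms are denoted by $|\cdot|$, and $v^{\otimes2}=vv^\top$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, and $\sim$ means that the ratio tends to one. The symbols $\OP$ and $\oP$ are uniform over the models considered. Finally, $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

\section{The testing problem}\label{s:test}

\subsection{The hypotheses and the detection boundary}
Fix $\beta,L>0$ and $\alpha\in(0,1)$. The null hypothesis is $b=0$, with expectation $\E_0$. Since the drift is random, we describe the alternative by an event, as in \cite{Bu,JP}.

\begin{definition}
Let $\mathcal P_\beta$ be the class of all models \eqref{model} with $\|b\|+|b|_\beta<\infty$ almost surely. Put $A(\rho)=\{\|b\|\ge\rho,\ |b|_\beta\le L\}$. The minimax error of the second kind is
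\[
\mathcal R_\eps(\rho)=\inf_{\varphi:\ \E_0[\varphi]\le\alpha}\ \sup_{\PP\in\mathcal P_\beta}\E\big[(1-\varphi(X))\mathbf 1_{A(\rho)}\big],
\]
where the infimum is over all randomised tests.
\end{definition}

If only deterministic drifts are admitted, this is the classical minimax error. Define
\begin{equation}\label{boundary}
\rho_\eps^2=\begin{cases}
\big(L^2\cos(\pi\beta)\big)^{\frac1{2\beta+1}}\,(2\eps^2)^{\frac{2\beta}{2\beta+1}},&\beta<1/2,\\[4pt]
L\eps\,\big(\pi/\log(1/\eps)\big)^{1/2},&\beta=1/2,\\[4pt]
\big(2\beta\sin\frac{\pi}{2\beta}\big)^{1/2}(2\beta-1)^{-\frac{2\beta-1}{4\beta}}\,L^{\frac1{2\beta}}\,\eps^{2-\frac1{2\beta}},&\beta>1/2 .
\end{cases}
\end{equation}

\begin{theorem}[Exact detection boundary]\label{t:main}
Let $c>0$ and $\eps\to0$.
\begin{enumerate}
\item If $\beta\le1/2$, then
\[
\mathcal R_\eps(c\rho_\eps)\to\begin{cases}1-\alpha,&c<1,\\0,&c>1.\end{cases}
\]
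For $c>1$ the limit is attained by the test \eqref{testS}, which does not depend on $\beta$, $L$ or $c$.
\item If $\beta>1/2$, then
\[
\mathcal R_\eps(c\rho_\eps)\to\Phi\big(z_\alpha-c^{4\beta/(2\beta-1)}\big).
\]
The limit is attained by the test \eqref{testT}.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Subsection~\ref{s:power} and the lower bounds in Subsection~\ref{s:lower}. For the rest of this section, $\rho=c\rho_\eps$.

\subsection{The tests under the null hypothesis}
For $\beta\le1/2$ we correlate $\dd X$ with exponential averages of its own past, at all time scales. Set
\[
T_x=\int_0^1\int_0^te^{-x(t-s)}\dd X(s)\dd X(t),\qquad x>0,
\]
and
\begin{equation}\label{testS}
S=\int_0^\infty\frac{\sqrt{2x}\,(T_x)_+}{\eps^2}\,\frac{\dd x}{\pi x(1+\log^2x)},\qquad\varphi^S_\alpha=\mathbf 1(S>1/\alpha).
\end{equation}

For $\beta>1/2$ we need the Butterworth filter of real order $\beta$. For $\re z>0$ put
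\[
\Lambda(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{z\log(1+t^{2\beta})}{z^2+t^2}\dd t\Big),\qquad K(z)=\frac{1-1/\Lambda(z)}z,
\]
and let
\[
J=\frac1{2\pi}\int_\R\frac{|\omega|^{2\beta-2}}{1+|\omega|^{2\beta}}\dd\omega=\frac1{2\beta\sin(\pi/(2\beta))}.
\]
Values on the imaginary axis are understood as boundary values.

\begin{lemma}\label{l:filter}
Let $\beta>1/2$. Then $|\Lambda(i\omega)|^2=1+|\omega|^{2\beta}$, and on the right half-plane
\[
1\le|\Lambda(z)|\asymp|1+z|^\beta,\qquad|K(z)|\lesssim|1+z|^{-1},\qquad\lim_{z\to0}K(z)=2\beta J .
\]
Moreover, $K$ is the Laplace transform of a real function $k\in L^2(0,\infty)$ with $\|k\|^2=(2\beta-1)J$.
\end{lemma}

The proof is in Appendix~\ref{a:filter}. Define a bandwidth $h$ and a number $u$ by
\begin{equation}\label{hu}
h^{2\beta-1}=\frac{J\rho^4}{\eps^2L^2},\qquad u=\frac{\rho^2h^{1/2}\|k\|}{\eps^2}.
\end{equation}
Inserting \eqref{boundary} gives $h=c^{4/(2\beta-1)}(2\beta-1)^{-1/(2\beta)}(\eps/L)^{1/\beta}$ and $u=c^{4\beta/(2\beta-1)}$. The second test is
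\begin{equation}\label{testT}
T=\int_0^1\int_0^tk\Big(\frac{t-s}h\Big)\dd X(s)\dd X(t),\qquad\varphi^T_\alpha=\mathbf 1(T>q_\alpha),
\end{equation}
where $q_\alpha$ is the $(1-\alpha)$-quantile of $T$ under the null hypothesis. When $\|b\|<\infty$ almost surely, the law of $X$ is absolutely continuous with respect to the null law \cite[Chapter~7]{LS}. So one version of each statistic serves for all models.

\begin{proposition}\label{p:null}
Both tests have level $\alpha$ for every $\eps$. Under the null hypothesis, $T/(\eps^2h^{1/2}\|k\|)$ converges in law to $\mathcal N(0,1)$.
\end{proposition}
\begin{proof}
It\^o's isometry gives $\E_0[T_x^2]\le\eps^4/(2x)$. The weight in \eqref{testS} is a probability density, so $\E_0[S]\le1$ and Markov's inequality applies. The second test has level $\alpha$ by construction.

Under the null hypothesis, $T/\eps^2=\sum_j\lambda_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$. Here the $\lambda_j$ are the eigenvalues of the kernel $k(|t-s|/h)/2$ on $[0,1]^2$. The variance is $\int_0^1(1-t)k(t/h)^2\dd t\sim h\|k\|^2$, while $\max_j|\lambda_j|\le h\sup|K|=o(h^{1/2})$. Lyapunov's theorem gives the limit.
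\end{proof}

\begin{example}
For $\beta=1$ we have $\Lambda(z)=1+z$ and $k(t)=e^{-t}$. The optimal statistic is then the gain from holding an exponential moving average of past returns. The boundary is $\rho_\eps^2=\sqrt{2L}\,\eps^{3/2}$, and the limiting error is $\Phi(z_\alpha-c^4)$. For $\beta=2$ we have $\Lambda(z)=1+\sqrt2z+z^2$ and $k(t)=e^{-t/\sqrt2}(\cos(t/\sqrt2)+\sin(t/\sqrt2))$.
\end{example}

\subsection{Power of the tests}\label{s:power}
We begin with $\beta\le1/2$. Here we may replace $\eps\dd W$ by $\sigma(t)\dd W$, where $\sigma$ is progressively measurable and $|\sigma|\le\eps$. For $t\ge0$ define
\[
B_x(t)=\int_0^te^{-x(t-s)}b(s)\dd s,\qquad V_x(t)=\int_0^{t\wedge1}e^{-x(t-s)}\sigma(s)\dd W(s),\qquad R_x=b-xB_x .
\]
Put $M_x=\int_0^1B_x\sigma\dd W$ and $N_x=\int_0^1V_x\sigma\dd W$.

\begin{lemma}\label{l:square}
Let $\|b\|<\infty$, $x,\kappa>0$ and $p=\kappa/(x+\kappa)$. Almost surely,
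\begin{equation}\label{square}
\begin{split}
2xp\,T_x\ge{}&p\|b\|^2-\|R_x\|^2+p(1-p)\big(\|b\|^2-2\kappa\eps^2\big)\\
&+4xp(1-p)M_x+2xp(1-2p)N_x .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $x$ and write $y=\langle V,R\rangle$. We have $B'=R$, and $B$ and $V$ vanish at $0$ and at $\infty$. The product rule for $B^2$, $V^2$ and $VB$ on $[0,\infty)$ gives
\[
\langle B,R\rangle=0,\qquad 2x\|V\|^2\le\eps^2+2N,\qquad\langle V,xB\rangle=y+M .
\]
Since $b=R+xB$, it follows that $\|b\|^2=\|R\|^2+\|xB\|^2$ and
\[
T_x=\langle V+B,b\rangle+M+N=2y+x\|B\|^2+2M+N .
\]
The same relations yield
\begin{align*}
0&\le\|2xpV+(1-p)R+pxB\|^2\\
&\le2xp^2(\eps^2+2N)+4xp(y+pM)+(1-p)^2\|R\|^2+p^2\|xB\|^2 .
\end{align*}
Substitute $4xpy=2xp(T_x-2M-N)-2p\|xB\|^2$, and then $\|xB\|^2=\|b\|^2-\|R\|^2$. Using $xp=\kappa(1-p)$ in the term $2xp^2\eps^2$ gives \eqref{square}.
\end{proof}

In the stationary regime, the square in this proof vanishes for the drift \eqref{ou}, simultaneously for all $x$. This is why the lemma leads to exact constants.

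To pass to the Sobolev seminorm, let $\nu(\mathrm dx)=\frac2\pi\sin(\pi\beta)x^{2\beta-1}\dd x$ on $(0,\infty)$. We have $\hat R_x=i\omega\hat b/(x+i\omega)$. The formula $\int_0^\infty y^{s-1}(1+y)^{-1}\dd y=\pi/\sin(\pi s)$ gives
\begin{equation}\label{nu}
\int\|R_x\|^2\,\nu(\mathrm dx)=|b|_\beta^2\quad(\beta\le1/2),\qquad\int\frac{\kappa}{x+\kappa}\,\nu(\mathrm dx)=\frac{\kappa^{2\beta}}{\cos(\pi\beta)}\quad(\beta<1/2).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}(1)]
The constant test $\varphi=\alpha$ shows that $\mathcal R_\eps\le1-\alpha$. Now let $c>1$. Put
\[
\kappa=\frac{\rho^2}{2\eps^2}\to\infty,\qquad I=\big(0,\kappa^2/\log^6\kappa\big],\qquad m=\int_Ip\dd\nu .
\]
Then $m\sim\kappa^{2\beta}/\cos(\pi\beta)$ if $\beta<1/2$, and $m\sim\frac2\pi\kappa\log\kappa$ if $\beta=1/2$. In both cases \eqref{boundary} gives
\begin{equation}\label{mrho}
m\rho^2\to c^{4\beta+2}L^2 .
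\end{equation}

We integrate \eqref{square} over $I$ with respect to $\nu$ and work on $A(\rho)$. There the third term on the right is non-negative. Since $\E|N_x|\le\eps^2/\sqrt{2x}$, the last term contributes $\OP(m\eps^2\kappa/\log^3\kappa)=\oP(1)$.

By the stochastic Fubini theorem, the term with $M_x$ contributes $\int_0^1f\sigma\dd W$, where $f=\int_I4p(1-p)xB_x\dd\nu$. As $\|xB_x\|\le\|b\|$, we have $\|f\|\le4m\|b\|$. Apply Lemma~\ref{l:mart} with $Z=m\|b\|^2$ and $D=16m\eps^2\to0$. For each $\eta\in(0,1)$, this contribution is at least $-\eta m\|b\|^2-\oP(1)$. With \eqref{nu} and \eqref{mrho} we obtain, on $A(\rho)$,
\[
\int_I2xp\,T_x\dd\nu\ge\big((1-\eta)c^{4\beta+2}-1\big)L^2-\oP(1).
\]
The constant on the right is positive for small $\eta$.

It remains to compare the left side with $S$. We have $p\le(\kappa/x)^{2\beta}$ and $\eps^2\kappa^{1+2\beta}\lesssim1$. Hence
\[
\int_I2xp\,(T_x)_+\dd\nu\lesssim S\,\eps^2\kappa^{2\beta}\sup_{x\in I}\sqrt x\,(1+\log^2x)\lesssim\frac S{\log\kappa}.
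\]
Therefore $\sup_\PP\PP(\{S\le1/\alpha\}\cap A(\rho))\to0$.
\end{proof}

Lemma~\ref{l:square} also gives a non-asymptotic statement: a drift that is perfectly hidden must be rough.

\begin{cor}
Suppose that $X/\eps$ in \eqref{model} is a Brownian motion in its own filtration, and that $0<\E\|b\|^2<\infty$. Then $\E|b|_{1/2}^2=\infty$, and for $\beta<1/2$,
\[
\E|b|_\beta^2\ge\frac{(\E\|b\|^2)^{1+2\beta}}{(2\eps^2)^{2\beta}\cos(\pi\beta)}.
\]
\end{cor}
\begin{proof}
The variables $T_x$, $M_x$ and $N_x$ are centred. With $2\kappa\eps^2=\E\|b\|^2$, inequality \eqref{square} gives $\E\|R_x\|^2\ge p\,\E\|b\|^2$. Integrate with respect to $\nu$, noting that $\int p\dd\nu=\infty$ for $\beta=1/2$.
\end{proof}

We turn to $\beta>1/2$. Let $T^0$ denote the statistic $T$ computed from $\eps W$ in place of $X$.

\begin{proposition}\label{p:power}
Let $\beta>1/2$. For every sufficiently small $\eta>0$ we have, on $A(\rho)$,
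\[
T\ge T^0+(2\beta J-\eta)h\rho^2-\eps L\sqrt J\,h^{\beta+1/2}-\oP(\eps^2h^{1/2}).
\]
\end{proposition}

The third term on the right is the loss caused by the dependence of the drift on the noise. The proof, given in Appendix~\ref{a:power}, splits the product of drift and noise into an It\^o integral and a remainder controlled by $|b|_\beta$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}(2)]
By \eqref{hu}, $\eps L\sqrt Jh^{\beta+1/2}=Jh\rho^2$. Since $(2\beta-1)J=\|k\|^2$, Proposition~\ref{p:power} gives, on $A(\rho)$,
\[
\frac{T-T^0}{\eps^2h^{1/2}\|k\|}\ge u\Big(1-\frac{\eta}{\|k\|^2}\Big)-\oP(1).
\]
In every model, $T^0$ has the null law of $T$. Apply Proposition~\ref{p:null} and let $\eta\downarrow0$. The maximal error of $\varphi_\alpha^T$ is then at most $\Phi(z_\alpha-u)+o(1)$.
\end{proof}

\subsection{Least favourable drifts}\label{s:lower}
We smooth the drift \eqref{ou} with a filter $\psi$. Let $\psi$ be analytic on the right half-plane and real on the positive axis, and suppose that
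\[
|\psi|\le1,\qquad |K_\psi(z)|\lesssim|1+z|^{-1},\quad\text{where }K_\psi(z)=\frac{1-\psi(z)}z .
\]
By the Paley--Wiener theorem, $K_\psi$ and
\[
G(z)=-\frac{2\kappa}{z+\kappa}\,\psi(hz)
\]
are the Laplace transforms of real functions $k_\psi$ and $g$ in $L^2(0,\infty)$. Here $\kappa,h>0$ are free parameters. Take a two-sided Brownian motion $W$ and a function $\chi:[0,1]\to[0,1]$, and set
\begin{equation}\label{lf}
b(t)=\eps\chi(t)\int_{-\infty}^tg(t-s)\dd W(s).
\end{equation}

\begin{proposition}\label{p:hide}
Fix $\psi$. Suppose that $\kappa\to\infty$, $\limsup\kappa^2h\le\tau<\infty$ and $\kappa\int_0^1(1-\chi)^2\to0$. Under \eqref{lf}, $\|b\|^2/(2\kappa\eps^2)\to1$ in probability. Moreover, all tests $\varphi$ of level $\alpha$ satisfy
\[
\limsup\E[\varphi]\le\Phi\big(2\|k_\psi\|\sqrt\tau-z_\alpha\big).
\]
\end{proposition}

For Theorem~\ref{t:main} we take $\ell=\kappa^{-3/2}$ and $\chi=\mathbf 1_{[\ell/2,1-\ell/2]}*\ell^{-1}\phi(\cdot/\ell)$, where $\phi$ is a smooth probability density supported in $[-1/2,1/2]$. Put
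\[
\Gamma^2=\frac{\eps^2}{2\pi}\int|\omega|^{2\beta}|G(i\omega)|^2\dd\omega .
\]

\begin{lemma}\label{l:sob}
Let $\kappa\to\infty$. Suppose either that $\beta\le1/2$ and $\eps\lesssim\kappa^{-\beta-1/2}$, or that $\beta>1/2$, $\psi=1/\Lambda$, $h\asymp\kappa^{-2}$ and $\eps\lesssim\kappa^{-2\beta}$. If $\limsup\Gamma<L$, then the model \eqref{lf} eventually belongs to $\mathcal P_\beta$, and $\PP(|b|_\beta\le L)\to1$.
\end{lemma}

Both statements are proved in Appendix~\ref{a:lower}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:main}]
We use $\E[(1-\varphi)\mathbf 1_{A(\rho)}]\ge1-\E[\varphi]-\PP(A(\rho)^c)$ for the drift \eqref{lf}.

Let $\beta\le1/2$ and $c<c'<1$. Choose $\psi(z)=1/(1+z)$, $2\kappa\eps^2=(c'\rho_\eps)^2$ and $h=1/(\kappa^2\log\kappa)$. If $\beta<1/2$, then
\[
\Gamma^2\le\frac{4\kappa^2\eps^2}\pi\int_0^\infty\frac{\omega^{2\beta}\dd\omega}{\kappa^2+\omega^2}=\frac{2\eps^2\kappa^{1+2\beta}}{\cos(\pi\beta)} .
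\]
If $\beta=1/2$, then
\[
\Gamma^2=\frac{4\kappa^2\eps^2}\pi\int_0^\infty\frac{\omega\dd\omega}{(\kappa^2+\omega^2)(1+h^2\omega^2)}\sim\frac4\pi\kappa^2\eps^2\log\kappa .
\]
In both cases $\limsup\Gamma^2\le(c')^{4\beta+2}L^2<L^2$. Lemma~\ref{l:sob} and Proposition~\ref{p:hide}, with $\tau=0$, show that $\PP(A(\rho))\to1$ and that the power is at most $\alpha+o(1)$.

Let $\beta>1/2$ and $\eta>0$. Choose $\psi=1/\Lambda$, so that $k_\psi=k$, and
\[
2\kappa\eps^2=(1+\eta)\rho^2,\qquad h^{2\beta-1}=(1+\eta)^3\frac{J\rho^4}{\eps^2L^2}.
\]
Then $h\asymp\kappa^{-2}\asymp\eps^{1/\beta}$. From $|G(i\omega)|\le2\kappa|\psi(ih\omega)|/|\omega|$ we get
\[
\Gamma^2\le4\kappa^2\eps^2h^{1-2\beta}J=\frac{L^2}{1+\eta}.
\]
Hence $\PP(A(\rho))\to1$ again. The number $2\|k\|\kappa\sqrt h$ does not depend on $\eps$, and it tends to $u=c^{4\beta/(2\beta-1)}$ as $\eta\downarrow0$. Proposition~\ref{p:hide} gives $\liminf\mathcal R_\eps(\rho)\ge\Phi(z_\alpha-u)$.
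\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(a)] The theorem does not depend on giving the drift information that the observer lacks. Substitute $\eps\dd W=\dd X-b\dd s$ for $s\ge0$ in \eqref{lf} and solve the resulting Volterra equation. This gives $b(t)=f(t)+\int_0^t\gamma(t,s)\dd X(s)$, with a deterministic kernel $\gamma$ and an $\mathcal F_0$-measurable $f$. Conditioning on $\mathcal F_0$ shows that the lower bounds already hold for the class of deterministic affine functionals of the observed past.
\item[(b)] Part (1) remains true if $\eps\dd W$ is replaced, under both hypotheses, by $\sigma\dd W$ with an unknown adapted $|\sigma|\le\eps$. The proofs of the level and power of $\varphi^S_\alpha$ use only this bound, and the lower bound uses $\sigma=\eps$.
\end{enumerate}
\end{remark}

\section{Drift outside the range of the spot covariance matrix}\label{s:hf}
Let $1\le r<d$. We now observe $X=(F,Y)\in\R^r\times\R^{d-r}$ at the times $i/n$, $i=0,\dots,n$, where
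\begin{equation}\label{hf}
\dd F(t)=\mu(t)\dd t+\sigma(t)\dd W(t),\qquad\dd Y(t)=\theta(t)\dd F(t)+a(t)\dd t .
\end{equation}
Here $W$ is a Brownian motion of dimension at least $r$. Following \cite{St}, we write $f\in\mathcal H^\beta(L)$ if $f$ is adapted and $\E[|f(t)-f(s)|^4]^{1/4}\le L|t-s|^\beta$ for all $s,t\in[0,1]$.

\begin{assum}\label{ass}
Fix $0<\beta_\Sigma\le\beta_b\le1$, $L_\Sigma,L_b>0$ and $C_0\ge1$. The unknown coefficients are progressively measurable and satisfy $|\mu|\le C_0$, $\theta\in\mathcal H^{\beta_\Sigma}(L_\Sigma)$ and $a\in\mathcal H^{\beta_b}(L_b)$. The eigenvalues of $\sigma\sigma^\top$ lie in $[1/C_0,C_0]$.
\end{assum}

The ordering of the exponents is the one assumed in \cite{St}. The spot covariance matrix of $X$ has rank $r$ and a spectral gap, and its range is the graph of $\theta(t)$. The drift of $X$ lies in this range exactly when $a(t)=0$. If $a=0$, Girsanov's theorem provides an equivalent local martingale measure. Otherwise, holding $a$ units of $Y$ and $-\theta^\top a$ units of $F$ earns $\|a\|^2$ without risk. So the null hypothesis $a=0$ is the absence of arbitrage. Put
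\[
v_n=\begin{cases}n^{-2\beta_\Sigma\beta_b/(2\beta_b+1)},&\beta_b\le1/2,\\ n^{-\beta_\Sigma(1-1/(4\beta_b))},&\beta_b>1/2.\end{cases}
\]

\begin{theorem}\label{t:hf}
Let $\alpha,\alpha'\in(0,1)$. All suprema are over the models satisfying Assumption~\ref{ass}, and the level is uniform over those with $a=0$.
\begin{enumerate}
\item There are tests $\varphi_n$ and a constant $C$ such that, for large $n$, $\varphi_n$ has level $\alpha$ and
\[
\sup\PP(\varphi_n=0,\ \|a\|\ge Cv_n)\le\alpha' .
\]
\item There is a constant $c>0$ such that all tests $\varphi_n$ of level $\alpha$ satisfy
\[
\liminf_{n\to\infty}\ \sup\PP(\varphi_n=0,\ \|a\|\ge cv_n)\ge1-\alpha-\alpha' .
\]
This holds even if the spot covariance matrix is required to be deterministic.
\end{enumerate}
\end{theorem}

In the rest of this section, write $\beta=\beta_b$ and $\eps_n=n^{-\beta_\Sigma}$, and let $\Delta_i$ denote the $i$th increment.

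The test first hedges $Y$ by $F$, using the re-centred estimator of \cite{St} on a fixed number of past increments. Divide the increments into consecutive groups of $2r$. On each group compute
\[
\hat\Sigma=n\sum_i(\Delta_iX-\overline{\Delta X})^{\otimes2},
\]
where $\overline{\Delta X}$ is the group mean. Call the group \emph{good} if the block $\hat\Sigma_{FF}$ has smallest eigenvalue at least $c_0$. Let $\hat\theta(t)=\hat\Sigma_{YF}\hat\Sigma_{FF}^{-1}$, computed on the last good group completed by time $t$, and let $\hat\theta(t)=0$ if there is none. For the analysis, define $\tilde\theta$ in the same way with $\theta(0)$ in place of $0$.

\begin{lemma}\label{l:hedge}
There are $c_0,q>0$, depending only on $r$ and $C_0$, with the following properties for large $n$. Each group is good with conditional probability at least $q$, given the past. Moreover, $\sup_t\E[|\tilde\theta(t)-\theta(t)|^4]^{1/4}\lesssim\eps_n$.
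\end{lemma}

Put $h_n=\eps_n^{2/(2\beta+1)}$ if $\beta\le1/2$ and $h_n=\eps_n^{1/\beta}$ otherwise. Since $\beta_\Sigma\le\beta$, we have $nh_n\ge1$. For a constant $N_0\ge2$, let $N=\lceil N_0nh_n\rceil$ and $h=N/n$. Divide the increments into consecutive blocks $I_1,I_2,\dots$, each containing between $N$ and $2N$ of them. Define
\[
U_i=\Delta_iY-\hat\theta\big((i-1)/n\big)\Delta_iF,\qquad Q=h^{-1}\sum_{l\ge2}\ \sum_{i,j\in I_l,\ i\ne j}U_i^\top U_j .
\]
This is an unnormalised variance-ratio statistic \cite{LM} for the hedged increments. Let $\tilde Q$ be the same statistic with $\tilde\theta$ in place of $\hat\theta$.

\begin{lemma}\label{l:Q}
For fixed $N_0$ we have $\tilde Q\ge\|a\|^2/32-\OP(v_n^2)$. If $a=0$, then $\tilde Q=\OP(v_n^2)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:B}.

\begin{proof}[Proof of Theorem~\ref{t:hf}]
(1) By Lemma~\ref{l:hedge} we can choose $N_0$ so that $I_1$ contains a good group with probability at least $1-(\alpha\wedge\alpha')/2$. On that event $Q=\tilde Q$. By Lemma~\ref{l:Q}, the test $\mathbf 1(Q>C'v_n^2)$ has the stated properties if first $C'$ and then $C$ are large enough.

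(2) We use the oscillating eigenspaces of \cite{RW} to produce noise of order $\eps_n$. Let $F$ be a standard Brownian motion and $Y(0)=0$. Let the only non-zero entry of $\theta$ be
\[
\theta_{11}(t)=\sqrt2\,\eps\sin(2\pi nt),\qquad\eps=\frac{L_\Sigma\eps_n}{2\sqrt2\,\pi}.
\]
Then $\theta\in\mathcal H^{\beta_\Sigma}(L_\Sigma)$. The variables $\zeta_i=\eps^{-1}\int_{(i-1)/n}^{i/n}\theta_{11}\dd F_1$ are independent with law $\mathcal N(0,1/n)$. They are independent of the observations of $F$, because $\theta_{11}$ integrates to zero over each sampling interval.

Construct a two-sided Brownian motion $B$ with $\Delta_iB=\zeta_i$. Take its negative-time part and its bridges between grid points to be $\mathcal F_0$-measurable and independent of $W$. Then $(B(s))_{s\le t-1/n}$ is $\mathcal F_t$-measurable.

Let $a_1$ be given by \eqref{lf}, with $B$ in place of $W$, $\chi=1$ and $\psi(z)=e^{-z}/(1+z)$. Let the other coordinates of $a$ vanish. For a small constant $c_1>0$, use the parameters
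\[
(\kappa,h)=\begin{cases}\big(c_1\eps_n^{-2/(2\beta+1)},\ 1/n\big),&\beta\le1/2,\\ \big(c_1\eps_n^{-1/(2\beta)},\ \eps_n^{1/\beta}\big),&\beta>1/2.\end{cases}
\]
Since $\beta_\Sigma\le\beta$, we have $h\ge1/n$ and $\kappa^2h\le c_1^2$ in both cases. The factor $e^{-hz}$ in $G$ makes $g$ vanish on $[0,h]$, so $a$ is adapted. Moreover,
\[
\E|a(t+\delta)-a(t)|^2=\frac{\eps^2}{2\pi}\int|e^{i\omega\delta}-1|^2|G(i\omega)|^2\dd\omega\lesssim\eps^2\min\big(\kappa,\ \kappa^2\delta,\ \kappa^2\delta^2/h\big).
\]
The last expression is at most $\eps^2\kappa^{1+2\beta}\delta^{2\beta}$ if $\beta\le1/2$, and at most $\eps^2\kappa^2h^{1-2\beta}\delta^{2\beta}$ if $\beta>1/2$. As $a$ is Gaussian, it belongs to $\mathcal H^\beta(L_b)$ for small $c_1$.

We have $Y_1(i/n)=\eps B(i/n)+\int_0^{i/n}a_1(t)\dd t$, and all other observations are independent of $B$. Hence $\varphi_n$ is a randomised test of level $\alpha$ in model \eqref{model}. By Proposition~\ref{p:hide}, its power is at most $\alpha+\alpha'+o(1)$ for small $c_1$, and $\|a\|^2/(2\kappa\eps^2)\to1$ in probability. Finally, $\kappa\eps^2$ is a constant multiple of $v_n^2$.
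\end{proof}

\begin{example}
For $\beta_b=\beta_\Sigma=1/2$ the minimax rate is $n^{-1/4}$. If $a$ is deterministic, the same statistic with shorter blocks detects it at the rate $n^{-1/3}$; see Remark~\ref{r:det}.
\end{example}

\appendix
\section{Proofs of Section~\ref{s:test}}\label{a:A}

\subsection{Proof of Lemma~\ref{l:filter}}\label{a:filter}
Let $w(t)=\log(1+|t|^{2\beta})$. The function $\log|\Lambda|$ is the Poisson integral of $w/2$, and $w(t)/2-\beta\log|1+it|$ is bounded. This gives all the claims on $|\Lambda|$.

Next we study $\Lambda$ near zero. Integration by parts gives
\[
\log\Lambda(z)=\frac1\pi\int_0^\infty w'(t)\arctan(z/t)\dd t,
\]
and we have $\pi^{-1}\int_0^\infty w'(t)t^{-1}\dd t=2\beta J$. With $s=(2\beta-1)\wedge1$, we also have $w'(t)/t\le2\beta t^{s-1}$. Let $\Theta(y)$ be the supremum of $|\zeta^{-1}\arctan\zeta-1|$ over $\re\zeta>0$, $|\zeta|=y$. This function is of order $y^2$ at zero, has a logarithmic singularity at $y=1$, and is bounded elsewhere. Therefore
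\[
\Big|\frac{\log\Lambda(z)}z-2\beta J\Big|\lesssim\int_0^\infty t^{s-1}\Theta(|z|/t)\dd t\lesssim|z|^s .
\]
It follows that $K(z)\to2\beta J$ as $z\to0$. Together with $|K(z)|\le2/|z|$, this gives $|K(z)|\lesssim|1+z|^{-1}$. The Paley--Wiener theorem provides $k$, which is real because $K$ is real on the positive axis.

Finally, put $\psi=1/\Lambda$. On the imaginary axis,
\[
|K|^2=\frac{2\re(1-\psi)}{\omega^2}-\frac{|\omega|^{2\beta-2}}{1+|\omega|^{2\beta}} .
\]
Since $\re(1-\psi)\ge0$, Poisson's formula and monotone convergence give
\[
\frac1\pi\int\frac{\re(1-\psi(i\omega))}{\omega^2}\dd\omega=\lim_{x\downarrow0}K(x)=2\beta J .
\]
Plancherel's identity now yields $\|k\|^2=2\beta J-J$.\qed

\subsection{Proof of Proposition~\ref{p:power}}\label{a:power}
Let $k_h=k(\cdot/h)$, extended by zero to negative times, and let $Z(t)=\int_0^1k_h(t-s)\dd W(s)$. Then
\begin{equation}\label{dec}
T=T^0+\langle k_h*b,b\rangle+\eps\langle Z,b\rangle+\eps\int_0^1(k_h*b)\dd W .
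\end{equation}
Recall that $h^\beta\asymp\eps=o(\rho)$.

\medskip\noindent\underline{The drift term.}
By Lemma~\ref{l:filter}, $\re K(i\omega)\ge2\beta J-\eta/2-C_\eta|\omega|^{2\beta}$ for some $C_\eta$. Since $\hat k_h(\omega)=hK(ih\omega)$, we have on $A(\rho)$
\begin{equation}\label{bb}
\langle k_h*b,b\rangle\ge(2\beta J-\eta/2)h\|b\|^2-\mathcal O(h\eps^2).
\end{equation}

\noindent\underline{The product of drift and noise.}
Let $H=\Lambda K=(\Lambda-1)/z$. It is analytic on the right half-plane, with $|H(z)|\lesssim|1+z|^{\beta-1}$. The identity $|\Lambda(i\omega)|^2=1+|\omega|^{2\beta}$ gives
\begin{equation}\label{split}
K(i\omega)=\frac{|\omega|^{2\beta}}{i\omega\Lambda(i\omega)}+\overline{H(i\omega)} .
\end{equation}
With $\xi(\omega)=\int_0^1e^{-i\omega s}\dd W(s)$ we have
\[
\langle Z,b\rangle=\frac h{2\pi}\int K(ih\omega)\,\xi(\omega)\,\overline{\hat b(\omega)}\dd\omega=\mathcal T_1+\mathcal T_2,
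\]
where $\mathcal T_1$ and $\mathcal T_2$ correspond to the two terms in \eqref{split}.

The Cauchy--Schwarz inequality gives $|\mathcal T_1|\le|b|_\beta\,h^{\beta+1/2}\,\Xi^{1/2}$, where
\[
\Xi=\frac1{2\pi}\int\frac{|\omega|^{2\beta-2}}{1+|\omega|^{2\beta}}\,|\xi(\omega/h)|^2\dd\omega .
\]
Since $\E|\xi|^2=1$, we have $\E[\Xi]=J$. Furthermore,
\[
\operatorname{Cov}\big(|\xi(\omega)|^2,|\xi(\omega')|^2\big)=\big|\hat{\mathbf 1}_{[0,1]}(\omega-\omega')\big|^2+\big|\hat{\mathbf 1}_{[0,1]}(\omega+\omega')\big|^2 .
\]
By dominated convergence, $\operatorname{Var}(\Xi)\to0$ as $h\to0$. Thus on $A(\rho)$
\begin{equation}\label{T1}
\eps|\mathcal T_1|\le\eps L\sqrt J\,h^{\beta+1/2}+\oP(\eps^2h^{1/2}).
\end{equation}

For $\mathcal T_2$, define a real function $f$ by $\hat f(\omega)=hH(ih\omega)\hat b(\omega)$. The growth bound on $H$ shows that $f,f'\in L^2(\R)$ almost surely.

The process $f$ is adapted. Indeed, for an integer $j\ge\beta$, the function $H(z)/(1+z)^j$ is the Laplace transform of an element of $L^2(0,\infty)$. So $f$ is obtained from $b$ by a convolution over the past, followed by the local operator $(1+h\,\mathrm d/\mathrm dt)^j$.

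The function $\xi$ is the Fourier transform of the distribution $f\mapsto f(1)W(1)-\int_0^1Wf'\dd t$. Hence, by It\^o's product rule,
\[
\mathcal T_2=\frac1{2\pi}\int\xi\,\overline{\hat f}\dd\omega=f(1)W(1)-\int_0^1Wf'\dd t=\int_0^1f\dd W .
\]

\noindent\underline{The martingale terms.}
On $A(\rho)$ we have $\|f+k_h*b\|\lesssim h(\|b\|+h^\beta L)\lesssim h\|b\|$. Apply Lemma~\ref{l:mart} with the random variable $h\|b\|^2$ and with $D$ of order $h\eps^2$. On $A(\rho)$ this gives
\[
\eps\int_0^1(f+k_h*b)\dd W\ge-\frac\eta2h\|b\|^2-\OP(h\eps^2).
\]
Insert this bound, \eqref{bb} and \eqref{T1} into \eqref{dec}, and use $\|b\|\ge\rho$.\qed

\subsection{Proofs of Proposition~\ref{p:hide} and Lemma~\ref{l:sob}}\label{a:lower}
\begin{proof}[Proof of Proposition~\ref{p:hide}]
We have $\|g\|^2\le2\kappa$. Since $\kappa h\to0$, dominated convergence gives $\|g\|^2\sim2\kappa$, and hence $\E\|b\|^2\sim2\kappa\eps^2$. As $|G|\le2$, the covariance operator of $b$ has norm at most $4\eps^2$. Lemma~\ref{l:gauss} proves the first claim.

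\medskip\noindent\underline{The covariance of the observations.}
Let $\mathsf G$ be convolution with $g$ on $L^2(\R)$. For $f\in L^2[0,1]$,
\[
\eps^{-1}\int_0^1f\dd X=\int_\R(\mathsf Af+\mathsf Bf)\dd W,\qquad\mathsf Af=f+\mathsf G^*f,\quad\mathsf Bf=\mathsf G^*((\chi-1)f).
\]
The operator norm of $\mathsf A$ is at most $3$, and $\|\mathsf B\|_{\rm HS}^2=\|g\|^2\int_0^1(1-\chi)^2\to0$. Write the covariance operator of $\eps^{-1}\dd X$ as $\mathrm{Id}+\mathsf D$. Up to an error that vanishes in Hilbert--Schmidt norm, $\mathsf D$ equals $\mathsf A^*\mathsf A-\mathrm{Id}$. The latter is the compression to $L^2[0,1]$ of the Fourier multiplier $\delta(\omega)=|1+G(i\omega)|^2-1$.

Now
\[
1+G(z)=\frac{z-\kappa}{z+\kappa}+2\kappa h\,\frac z{z+\kappa}\,K_\psi(hz),
\]
and the first term has modulus one on the imaginary axis. Therefore
\[
|\delta(\omega)|\lesssim\kappa h|K_\psi(ih\omega)|,\qquad\frac{\delta(\omega/h)}{\kappa h}\to4\re K_\psi(i\omega)\quad(\omega\ne0).
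\]
The function $\re K_\psi(i\omega)$ is the Fourier transform of $k_\psi(|t|)/2$. By dominated convergence,
\[
\frac1{2\pi}\int\delta^2\dd\omega\sim8\kappa^2h\|k_\psi\|^2 .
\]
The left side bounds the squared Hilbert--Schmidt norm of the compression. Thus the eigenvalues $\lambda_j$ of $\mathsf D$ satisfy
\[
\max_j|\lambda_j|\to0,\qquad\limsup\sum_j\lambda_j^2\le8\tau\|k_\psi\|^2 .
\]

\noindent\underline{The likelihood ratio.}
Both laws of $X$ are centred Gaussian. Under the null hypothesis the log-likelihood ratio is
\[
\frac12\sum_j\Big(\frac{\lambda_j}{1+\lambda_j}\zeta_j^2-\log(1+\lambda_j)\Big),
\]
with independent standard normal $\zeta_j$. Along any subsequence on which $\sum_j\lambda_j^2\to2v^2$, it converges in law to $\mathcal N(-v^2/2,v^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the best power at level $\alpha$ tends to $\Phi(v-z_\alpha)$. Since $v\le2\|k_\psi\|\sqrt\tau$, the claim follows.
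\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sob}]
For every $j$ we have $|\hat\chi(y)|\lesssim(1+|y|)^{-1}(1+\ell|y|)^{-j}$. Hence
\[
\int|\hat\chi|\lesssim\log\kappa,\qquad\int|y|^\beta|\hat\chi(y)|\dd y\lesssim\ell^{-\beta},\qquad|\chi|_\beta^2\lesssim(1+\ell^{1-2\beta})\log\kappa .
\]
Moreover, $\sup_\omega|\omega|^\beta|G(i\omega)|$ is at most $2\kappa^\beta$ if $\beta\le1$, and at most $2\kappa h^{1-\beta}\asymp\kappa^{2\beta-1}$ if $\beta>1$. In both cases of the lemma we obtain
\[
\eps\sup_\omega|\omega|^\beta|G(i\omega)|\lesssim\kappa^{-1/2},\qquad\eps\ell^{-\beta}\lesssim\kappa^{-1/4},\qquad\kappa\eps^2|\chi|_\beta^2\to0 .
\]
For every $\eta>0$ we have $|\omega+y|^{2\beta}\le(1+\eta)|\omega|^{2\beta}+C_\eta|y|^{2\beta}$. Consequently,
\begin{align*}
\E|b|_\beta^2&=\frac{\eps^2}{4\pi^2}\iint|\omega+y|^{2\beta}|G(i\omega)|^2|\hat\chi(y)|^2\dd\omega\dd y\\
&\le(1+\eta)\Gamma^2+2C_\eta\kappa\eps^2|\chi|_\beta^2 .
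\end{align*}
So $\limsup\E|b|_\beta^2<L^2$. By Young's convolution inequality in the Fourier domain, all $f\in L^2(\R)$ satisfy
\[
|\eps\chi\,\mathsf Gf|_\beta\lesssim\big(\kappa^{-1/2}\log\kappa+\kappa^{-1/4}\big)\|f\| .
\]
Thus the covariance operator of the Gaussian element $|\omega|^\beta\hat b$ tends to zero in norm. Lemma~\ref{l:gauss} completes the proof.
\end{proof}

\section{Auxiliary results for the proof of Theorem~\ref{t:hf}}\label{a:B}
In this appendix, $\|\cdot\|_p$ is the norm of $L^p(\PP)$.

\subsection{Proof of Lemma~\ref{l:hedge}}
\noindent\underline{Good groups.}
Number the increments of a group from $1$ to $2r$. Put $Z_i=\sqrt n\,\Delta_iF$, and $D_j=Z_{2j}-Z_{2j-1}$ for $j\le r$. Then $\hat\Sigma_{FF}\succcurlyeq\frac12\sum_jD_j^{\otimes2}$.

Condition on the past at the start of the $j$th pair, and choose measurably a unit vector $v$ orthogonal to $D_1,\dots,D_{j-1}$. Up to an error of at most $2C_0n^{-1/2}$, the variable $v^\top D_j$ is centred, with variance at least $2/C_0$ and bounded fourth moment. By the Paley--Zygmund inequality, there are $c_2,c_3>0$ such that $|v^\top D_j|\ge c_2$ with conditional probability at least $c_3$.

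Hence $|\det(D_1,\dots,D_r)|\ge c_2^r$ with conditional probability at least $c_3^r$. By Markov's inequality, $\sum_j|D_j|^2$ exceeds a suitable constant with conditional probability at most $c_3^r/2$. These two bounds give a lower bound on the smallest singular value of $(D_1,\dots,D_r)$. This proves the first claim with $q=c_3^r/2$.

\medskip\noindent\underline{The hedging error.}
Let $t_j$ be the starting time of the $j$th group. On that group,
\[
\sqrt n\,\Delta_iY=\theta(t_j)Z_i+n^{-1/2}a(t_j)+E_i,
\]
where
\[
E_i=\sqrt n\int_{(i-1)/n}^{i/n}\big[(\theta-\theta(t_j))\dd F+(a-a(t_j))\dd t\big].
\]
The Burkholder--Davis--Gundy inequality gives $\|E_i\|_4\lesssim n^{-\beta_\Sigma}+n^{-1/2-\beta_b}\lesssim\eps_n$. Re-centring removes the constant term $n^{-1/2}a(t_j)$. So on a good group the least squares estimate differs from $\theta(t_j)$ by at most $(c_0^{-1}\sum_i|E_i|^2)^{1/2}$.

For every group, good or not, set
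\[
e_j=\Big(c_0^{-1}\sum_i|E_i|^2\Big)^{1/2}+|\theta(t_{j+1})-\theta(t_j)| .
\]
This variable is $\mathcal F_{t_{j+1}}$-measurable, and $\|e_j\|_4\lesssim\eps_n$. For $t\in[t_l,t_{l+1})$,
\[
|\tilde\theta(t)-\theta(t)|\le|\theta(t)-\theta(t_l)|+\sum_{j<l}e_j\,\mathbf 1(\text{none of the groups }j+1,\dots,l-1\text{ is good}).
\]
By the first claim, the $j$th summand has $L^4$ norm $\lesssim\eps_n(1-q)^{(l-1-j)/4}$. Summing over $j$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{l:Q}}
Identify each block with its time interval. Let $a_l$ be the value of $a$ at the left end of $I_l$, and put $\mathcal A=h\sum_{l\ge2}|a_l|^2$. Compare $a$ with $a_l$ on $I_l$ for $l\ge2$, and with $a_2$ on $I_1$. This gives
\begin{equation}\label{aA}
\|a\|^2\le8\mathcal A+\OP(h^{2\beta}).
\end{equation}
For $i\in I_l$, the increment hedged with $\tilde\theta$ equals $a_l/n+D_i+M_i$, where
\[
D_i=\int_{(i-1)/n}^{i/n}\big(a-a_l+(\theta-\tilde\theta)\mu\big)\dd t,\qquad M_i=\int_{(i-1)/n}^{i/n}(\theta-\tilde\theta)\sigma\dd W .
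\]
Since $\eps_n\lesssim h^\beta$, Lemma~\ref{l:hedge} gives $\|D_i\|_4\lesssim h^\beta/n$. With the Burkholder--Davis--Gundy inequality, it also shows that a sum of $j$ of the $M_i$ has $L^4$ norm $\lesssim\eps_n(j/n)^{1/2}$. Expanding $\tilde Q$ produces six terms, which we label by their factors.

\medskip\noindent\underline{Terms without $M$.}
We have $Q_{aa}\ge\mathcal A/2$. Put $d_l=\sum_{i\in I_l}|D_i|$. Then $h^{-1}\sum_ld_l^2=\OP(h^{2\beta})$, so
\[
|Q_{DD}|=\OP(h^{2\beta}),\qquad|Q_{aD}|\le4\sum_{l\ge2}|a_l|d_l\le\mathcal A/8+\OP(h^{2\beta}).
\]

\noindent\underline{Terms with $M$.}
The Cauchy--Schwarz inequality gives
\[
\E|Q_{DM}|\lesssim h^{-1}\cdot n\cdot\frac{h^\beta}n\cdot\eps_nh^{1/2}=\eps_nh^{\beta-1/2}.
\]
The term $Q_{MM}$ is a sum of the martingale differences $2h^{-1}M_j^\top\sum_{i<j}M_i$, where $i$ runs over the block of $j$. Hence $\E[Q_{MM}^2]\lesssim\eps_n^4/h$.

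The term $Q_{aM}$ is a stochastic integral with quadratic variation at most $16C_0\mathcal A\max_lw_l$, where $w_l=h^{-1}\int_{I_l}|\theta-\tilde\theta|^2\dd t$. We have
\[
\E\big[\max_lw_l^2\big]\le\sum_l\E[w_l^2]\lesssim\eps_n^4/h .
\]
Apply Lemma~\ref{l:mart} with $Z=\mathcal A$ and with $D$ a large multiple of $\eps_n^2h^{-1/2}$. This gives $Q_{aM}\ge-\mathcal A/8-\OP(\eps_n^2h^{-1/2})$.

\medskip\noindent\underline{Conclusion.}
Altogether,
\begin{equation}\label{Qfinal}
\tilde Q\ge\mathcal A/4-\OP\big(h^{2\beta}+\eps_nh^{\beta-1/2}+\eps_n^2h^{-1/2}\big).
\end{equation}
Since $h\asymp h_n$, the bracket is of order $v_n^2$. Together with \eqref{aA}, this proves the first claim. If $a=0$, only $Q_{DD}$, $Q_{DM}$ and $Q_{MM}$ remain, which proves the second.\qed

\begin{remark}\label{r:det}
Suppose that $a$ is deterministic. Then the part of $Q_{DM}$ containing $a-a_l$ is a martingale sum of order $\OP(\eps_nh^\beta)$, and the rest of $Q_{DM}$ is $\OP(\eps_n^2h^{-1/2})$. So the middle term in \eqref{Qfinal} can be dropped. The choice $h_n=\eps_n^{4/(4\beta+1)}$ then gives the detection rate $\eps_n^{4\beta/(4\beta+1)}$.
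\end{remark}

\section{Useful inequalities}\label{a:C}
\begin{lemma}\label{l:mart}
Let $M$ be a continuous local martingale with $M(0)=0$, and let $Z\ge0$ be a random variable. For all constants $D,\eta,y>0$,
\[
\PP\Big(\langle M\rangle(1)\le DZ,\ \ M(1)\le-\eta Z-\frac{yD}{2\eta}\Big)\le e^{-y}.
\]
\end{lemma}
\begin{proof}
Put $\lambda=2\eta/D$. On the stated event, the supermartingale $\exp(-\lambda M-\lambda^2\langle M\rangle/2)$ is at least $e^y$ at time one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $Z$ be a centred Gaussian element of a Hilbert space whose covariance operator has norm $s^2$. Then $\|Z\|=(\E\|Z\|^2)^{1/2}+\OP(s)$.
\end{lemma}
\begin{proof}
The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|Z\|\le s^2$.
\end{proof}

\end{document}
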